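\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\re}{\mathbb R}
\newcommand{\R}{\mathbf R}
\newcommand{\G}{\mathbf G}
\newcommand{\bL}{\mathbf L}
\newcommand{\bz}{\mathbf z}
\newcommand{\bff}{\mathbf f}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}
\newcommand{\sS}{\mathsf S}
\newcommand{\sC}{\mathsf C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[One control for strings, springs and masses]{Exact controllability from one end for generically anchored stars of stiffening strings, springs and masses}
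\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a star of $n$ nonlinear elastic strings in $\re^3$, without gravity, whose inner ends carry masses joined by a graph of springs with Laplacian $\bL$. Exact controllability near stretched equilibria is known when the graph is connected and $n-1$ ends are controlled. We show that one end suffices if the strings stiffen under extension. This holds for all lengths, densities and masses, and for almost every position of the clamped ends. The result is local and global-local, in large time, and in asymmetric Sobolev spaces of large order whose exponents are given by distances in the spring graph. For an arbitrary spring graph, under the same assumptions, the least number of controlled ends is $n-\rank\bL$. The effect is nonlinear: for a connected graph with $n\ge3$ and one control, no linearization at a stretched equilibrium is exactly controllable in these spaces. The control deforms the network slowly, so that the strings undergo different Doppler shifts. On derivatives of high order these shifts act as different damping rates.
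\end{abstract}

\maketitle

\section{Introduction}

We study a star of $n$ nonlinear strings in $\re^3$ that do not meet at a point. Each inner end carries a mass, and the masses are tied together by springs. The model is due to Leugering, Rodriguez and Wang \cite{LRW}, who regard a missing spring as damage to the joint. When the Laplacian $\bL$ of the spring graph has rank $n-1$, they prove local and global-local exact controllability by moving all outer ends but one. They also propose to study how controllability depends on the algebraic properties of $\bL$.

We ask how many ends must be moved if the control may exploit the nonlinearity of the strings. For stiffening strings without gravity, generic positions of the clamped ends, smooth enough states and large time, the answer is $n-\rank\bL$. In particular, the rank condition of \cite{LRW} is then necessary and sufficient for controllability from a \emph{single} end.

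Controlling all ends but one is the standard hypothesis for nonlinear strings on trees. See Gu and Li \cite{GL} for scalar strings, Leugering and Schmidt \cite{LS} for spatial strings, and Li and Wang \cite{LW} for nodes with masses. For linear networks with Kirchhoff joints, one control can suffice under arithmetic conditions on the lengths, but only for data in spaces that compensate for small divisors \cite{LZ,DZ}. Asymmetric spaces caused by point masses go back to Hansen and Zuazua \cite{HZ}; see also \cite{AE}. The gain of three derivatives across a spring between two masses was found in \cite{LMRW}. For two linear members joined by point springs, Ammari and Sini \cite{AS} recently showed that one boundary force never gives exact controllability in the energy space.

Our proof belongs to Coron's return method \cite{Cor} and uses a quasi-static deformation, as in Coron and Tr\'elat \cite{CT}. The return method was used to remove a vanishing characteristic speed in \cite{CGW}, and to control several Schr\"odinger equations at once in \cite{MN}. The number of internal controls for quasilinear hyperbolic systems was reduced in \cite{ACO} by a Nash--Moser argument.

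The mechanism here is as follows. If the wave speed $\mu$ of a string varies slowly, its frequencies vary in proportion, so the $k$-th time derivative of a wave acquires the factor $\mu^k$. A slow motion of the controlled end changes the speeds of different strings at different rates. For large $k$, a superposition of waves is therefore dominated at some moment by one family, and the strings cannot cancel each other at the joint. The conversion of a frequency shift into damping of high derivatives is familiar from red-shift estimates in relativity \cite{DR}.

\subsection{Organization of this paper and main results}
Section~\ref{sec:model} recalls the model and introduces two conditions on an equilibrium. Theorem~\ref{thm:generic} shows that they hold generically for stiffening strings. Under these conditions, Section~\ref{sec:linear} solves the system linearized along a slow path of equilibria (Theorem~\ref{thm:linear}). Section~\ref{sec:control} contains the main results. Theorem~\ref{thm:main} gives global-local exact controllability from one end under the two conditions, and Theorem~\ref{thm:rank} gives the count $n-\rank\bL$ for stiffening strings with generic anchors. That section ends by showing that linearization at an equilibrium cannot give these results.

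\subsection{Notation}
Matrices of size $n\times n$ act on $(\re^3)^n$ blockwise. A $3\times3$ matrix acts on $w=(w^1,w^2)\in\re^3\times\re^3$ componentwise. For $\omega\in\mathbb C$ we put $W=2+|\omega|$. The positive constants $c,C$ may change from line to line. A control is the $\re^3$-valued position of one outer end.

\section{Modeling of the star-like network and its equilibria}\label{sec:model}

The strings are indexed by $i=0,\dots,N$, where $n=N+1\ge2$. String $i$ has length $L_i>0$, density $\rho_i>0$ and end mass $m_i>0$, and $\mathbf M=\diag(m_i)$. The springs have stiffness $\kappa>0$. The spring graph is assumed connected, except in Theorem~\ref{thm:rank}. We control string $0$ and clamp the others at \emph{anchors} $a=(a_1,\dots,a_N)\in\re^{3N}$. Without gravity, the system of \cite{LRW} is
\begin{equation}\label{E}\tag{E}
\begin{cases}
\rho_i\R^i_{tt}=[\G^i(\R^i_x)]_x &\text{in }(0,L_i)\times(0,T),\\
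m_i\R^i_{tt}(0,t)+\kappa(\bL\R(0,t))_i=\G^i(\R^i_x(0,t)),& 0\le i\le N,\\
\R^0(L_0,t)=\mathbf U(t),\qquad \R^i(L_i,t)=a_i,& 1\le i\le N.
\end{cases}
\end{equation}
Here $\G^i(v)=V_i'(|v|)v/|v|$. The potential $V_i$ is smooth on $[1,\bar\lambda_i)$, with $V_i(1)=V_i'(1)=0$ and $V_i''>0$. All solutions considered are \emph{stretched}: $\lambda_i:=|\R^i_x|\in(1,\bar\lambda_i)$.

On this range $\G^i$ is a diffeomorphism onto a punctured ball, possibly of infinite radius. We use the tension $\sigma_i=\G^i(\R^i_x)$ as a variable and put $H_i(\sigma_i)=D[(\G^i)^{-1}](\sigma_i)$. Let $\Pi_{i1}$ be the orthogonal projection onto $\re\sigma_i$, and $\Pi_{i2}=I-\Pi_{i1}$. Then
\[
P_i:=H_i^{-1}=\rho_i\sum_{\nu=1,2}\mu_{i\nu}^2\Pi_{i\nu},\qquad
\rho_i\mu_{i1}^2=V_i''(\lambda_i),\quad \rho_i\mu_{i2}^2=V_i'(\lambda_i)/\lambda_i .
\]

\begin{definition}
String $i$ is \emph{stiffening} if $V_i'''>0$.
\end{definition}

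An example is the Saint Venant--Kirchhoff law $V(\lambda)=(\lambda^2-1)^2/8$. For a stiffening string $V'<\lambda V''$, so both speeds $\mu_{i\nu}$ have positive derivative with respect to the stretch.

\subsection{Equilibria and states}
An equilibrium has the form $\R^i=y_i+x(\G^i)^{-1}(\sigma_i)$, where
\[
\sigma_i=\kappa(\bL y)_i\quad(i\ge0),\qquad y_i+L_i(\G^i)^{-1}(\sigma_i)=a_i\quad(i\ge1).
\]
It is determined by $a$ and $p:=y_0$. Indeed, $\G^i$ is monotone, so the difference $y$ of two solutions satisfies $y\cdot\bL y\le0$ and $y_0=0$. The matrix
\begin{equation}\label{static}
\kappa\bL+\diag(0,P_1/L_1,\dots,P_N/L_N)
\end{equation}
is positive definite. By the implicit function theorem, the stretched equilibria are smoothly parametrized by $p$ in an open set $\cE(a)\subset\re^3$. We identify them with the points of $\cE(a)$.

Let $d_i$ be the distance from $0$ to $i$ in the spring graph. For an integer $s\ge4$ put
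\[
\ell_i=s+2d_i+1\quad(i\ge0),\qquad k_0=s-1,\qquad k_i=\ell_i-1\quad(i\ge1),
\]
\[
\mathbf H_s=\prod_{i=0}^N H^{k_i+1}(0,L_i;\re^3)\times H^{k_i}(0,L_i;\re^3).
\]
These exponents record the smoothing at the joint. An $H^s$ wave on string $0$ moves mass $0$ in $H^{s+1}$, and each further spring and mass adds two derivatives. For $d_i=1$ this is the gap of three derivatives in \cite{LMRW,LRW}.

For a stretched state $(\R,\R_t)\in\mathbf H_s$, the string equations define formal time derivatives $\R^i_{(l)}\in H^{k_i+1-l}$ for $l\le k_i+1$. The state is \emph{compatible} if the boundary conditions hold as far as the traces exist, that is:
\begin{itemize}
\item for $i\ge1$, $\R^i_{(0)}(L_i)=a_i$ and $\R^i_{(l)}(L_i)=0$ for $1\le l\le k_i$;
\item there are polynomials $Y_i(t)$ of degree less than $\ell_i$, with $Y_i^{(l)}(0)=\R^i_{(l)}(0)$ for $l\le k_i$, such that the formal derivatives of $m_i\ddot Y_i+\kappa(\bL Y)_i-\G^i(\R^i_x(0,t))$ of order at most $\ell_i-3$ vanish at $t=0$.
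\end{itemize}
These conditions determine the $Y_i$.

\subsection{Two conditions on an equilibrium}
Fix $p^*\in\cE(a)$. For a direction $\xi\in\re^3$, define the \emph{Doppler rates}
\[
\gamma_{i\nu}=\xi\cdot\nabla_p\log\mu_{i\nu}\big|_{p=p^*},\qquad i\ge1,\ \nu=1,2.
\]
With $\boldsymbol\mu_i=\sum_\nu\mu_{i\nu}\Pi_{i\nu}$ evaluated at $p^*$, set $\sS_0=I$, $\sC_0=0$, and for $i\ge1$
\[
\sS_i(\omega)=\omega^{-1}\boldsymbol\mu_i\sin(\omega L_i\boldsymbol\mu_i^{-1}),\qquad
\sC_i(\omega)=P_i\cos(\omega L_i\boldsymbol\mu_i^{-1}).
\]
Let $\sS,\sC$ be the corresponding block diagonal matrices, and
\[
\cT(\omega)=\sS(\omega)(\kappa\bL-\omega^2\mathbf M)+\sC(\omega).
\]

\begin{definition}
The equilibrium $p^*$ satisfies
\begin{itemize}
\item[(D)] if there is $\xi$ such that, for every $\gamma\in\re$, the ranges of those $\Pi_{i\nu}$ with $i\ge1$ and $\gamma_{i\nu}=\gamma$ form a direct sum;
\item[(N)] if there are $c,\alpha>0$ such that $|\cT(\omega)y|\ge cW^{-\alpha}|y|$ for all $\omega\in\re$ and all $y\in(\re^3)^n$ with $y_0=0$.
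\end{itemize}
\end{definition}

Condition (D) holds if different strings have different Doppler rates. Condition (N) excludes, quantitatively, vibrations that neither move nor load mass $0$.

\begin{theorem}\label{thm:generic}
Assume that strings $1,\dots,N$ are stiffening. For almost every $a\in\re^{3N}$, almost every $p^*\in\cE(a)$ satisfies \textup{(D)} and \textup{(N)}.
\end{theorem}

\begin{proof}
The map $(p,\sigma_1,\dots,\sigma_N)\mapsto(p,a)$ is smooth between spaces of equal dimension, so it preserves null sets. Both conditions depend only on $\sigma=(\sigma_1,\dots,\sigma_N)$. By Fubini's theorem it suffices to prove them for almost every $\sigma$.

\medskip\noindent\textbf{Step 1 (Doppler rates).}
The matrices $Q_i=\partial y_i/\partial p$ solve $Q_0=I$ and $\kappa(\bL Q)_i+P_iQ_i/L_i=0$ for $i\ge1$. With $e_i=\sigma_i/|\sigma_i|$ we have $\nabla_p\lambda_i=-Q_i^Te_i/L_i$. For fixed stretches this is real analytic in $(e_1,\dots,e_N)\in(S^2)^N$.

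If all the $e_k$ are coordinate vectors, the system splits into three scalar systems. Each $Q_i$ is then diagonal, with positive diagonal entries by the discrete maximum principle. Taking $e_i\perp e_j$ shows that $\nabla_p\lambda_i\times\nabla_p\lambda_j\not\equiv0$ for $i\ne j$. So for almost every $\sigma$ these gradients are pairwise independent. Since $\nabla_p\log\mu_{i\nu}$ is a nonzero multiple of $\nabla_p\lambda_i$, any $\xi$ outside finitely many planes gives (D).

\medskip\noindent\textbf{Step 2 (choice of a spring).}
Given frequencies $\omega_l$, call a sequence $x_l$ \emph{negligible} if $\log|x_l|/\log W_l\to-\infty$. If (N) fails, there are real $\omega_l$ and unit vectors $y^l$ with $y^l_0=0$ and $\cT(\omega_l)y^l$ negligible. Pass to a subsequence along which every $\log|y_k^l|/\log W_l$ converges in $[-\infty,0]$. Component $0$ is negligible and some component is not. Hence there is a spring $\{i,j\}$, with $j\neq0$, such that $y^l_i$ is negligible and $y^l_j$ is not. Thus, for some integer $\alpha$, $\sigma$ lies in the $G_\delta$ set
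\[
\mathcal N=\bigcap_{\beta\in\mathbb N}\big\{\sigma:\ \exists\,\omega\in\re,\ \exists\,|y|=1,\quad |y_j|>W^{-\alpha},\ \ |y_i|+|\cT(\omega)y|<W^{-\beta}\big\}.
\]
Fix $e_j$ and all $\sigma_k$ with $k\ne j$, and let $\lambda=\lambda_j$ range over a compact interval. It suffices to show that the corresponding section of $\mathcal N$ is null. The argument is in the spirit of spectral averaging \cite{JL}.

\medskip\noindent\textbf{Step 3 (frequencies independent of string $j$).}
Let $\Delta(\omega)$ be the determinant of $\cT(\omega)$ with block row $j$ and block column $i$ deleted. It does not depend on $\lambda$. It is not identically zero. Indeed, for $\omega=\mathrm i\tau$ with $\tau\to+\infty$, the diagonal blocks of $\sS^{-1}\cT$ are at least $c\tau^2I$. Eliminating the indices other than $i,j$ leaves the invertible $(i,j)$ block $-\kappa I+O(\tau^{-2})$.

The function $f=\omega^{3N}\Delta$ is a finite linear combination of terms $\omega^me^{\mathrm it\omega}$ with $t$ real. Its translates span a finite-dimensional space, on which translation by $\omega\in\re$ has polynomially bounded norm. Hence $\|f(\omega+\cdot)\|\ge cW^{-d}$ for some $d$. Let $Z$ be the set of real parts of the zeros of $f$ in $|\operatorname{Im}\omega|\le1$. Jensen's formula gives $\sum_{\omega\in Z}W^{-2}<\infty$.

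Let $\sigma\in\mathcal N$, with frequencies $\omega_\beta$. Then $f(\omega_\beta)$ is negligible. Along a subsequence, the normalized translates $f(\omega_\beta+\cdot)/\|f(\omega_\beta+\cdot)\|$ converge to a nonzero entire function vanishing at $0$. By Hurwitz's theorem, on a small disc they equal a monic polynomial of fixed degree times a function bounded away from zero. So $\operatorname{dist}(\omega_\beta,Z)$ is negligible, and we may move $\omega_\beta$ into $Z$. Consequently, for every $\beta$, the stretch $\lambda$ belongs to $\bigcup_{\omega\in Z}B(\omega,\beta)$, where
\[
B(\omega,\beta)=\{\lambda:\ \exists\,|y|=1,\quad |y_j|>W^{-2\alpha},\ |\cT(\omega)y|<W^{-\beta}\}.
\]

\medskip\noindent\textbf{Step 4 (measure estimate).}
Let $\beta$ be large and $\lambda\in B(\omega,\beta)$, with vector $y$. Put $h=(\kappa\bL-\omega^2\mathbf M)y$ and $z=(\sS^2+\sC^2)^{-1}(\sS y-\sC h)$. Since $\sS^2+\sC^2\ge cW^{-2}$ and $|\sS h+\sC y|<W^{-\beta}$,
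\[
y=\sS z+O(W^{1-\beta}),\qquad h=-\sC z+O(W^{1-\beta}),\qquad |z_j|\ge cW^{-2\alpha}.
\]
Let primes refer to a second point $\lambda'\in B(\omega,\beta)$. By symmetry $h\cdot y'=h'\cdot y$. The leading terms of index $k\ne j$ cancel, which leaves
\[
z_j\cdot(\sS_j\sC_j'-\sC_j\sS_j')z_j'=O(W^{3-\beta}).
\]
Integration by parts gives
\[
\sS_j\sC_j'-\sC_j\sS_j'=(P_j'-P_j)\int_0^{L_j}\cos(\omega x\boldsymbol\mu_j^{-1})\cos\big(\omega x(\boldsymbol\mu_j')^{-1}\big)\,dx .
\]
If $|\lambda-\lambda'|\le c/W$, this is $\lambda'-\lambda$ times a symmetric matrix with eigenvalues in $[c,C]$, because string $j$ is stiffening. If moreover the directions of $z_j$ and $z_j'$ lie in the same small spherical cap, then $|\lambda-\lambda'|\le CW^{4\alpha+3-\beta}$. Using $O(W)$ intervals and $O(1)$ caps, we obtain $|B(\omega,\beta)|\le CW^{4\alpha+4-\beta}$. The sum over $Z$ tends to zero as $\beta\to\infty$.
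\end{proof}

\begin{remark}\label{rem:hooke}
For arbitrary potentials, (N) holds at a given equilibrium for almost all masses. To see this, vary $m_j$ instead of $\lambda_j$. Step 4 then gives $\omega^2(m_j-m_j')\,y_j\cdot y_j'=O(W^{3-\beta})$, and $\omega=0$ is excluded by \eqref{static}. For Hooke's law $V''=\mathrm{const}$ the longitudinal rates vanish. Step 1 still gives (D) for almost every $\sigma$ if $N\le3$, since $e_1,\dots,e_N$ are then generically independent.
\end{remark}

\section{Solvability of the linearized system along a slow path}\label{sec:linear}

Throughout this section $p^*$ satisfies (D) and (N), and $p^-,p^+$ lie in the connected component of $p^*$ in $\cE(a)$. We first draw one consequence from each condition.

\subsection{A right inverse at rest}
Let $\mathcal K(\omega)$ consist of the block rows $i\ge1$ of $\cT(\omega)^T=(\kappa\bL-\omega^2\mathbf M)\sS+\sC$.

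\begin{lemma}\label{lem:bezout}
There is a real matrix $\mathcal Q$ of compactly supported distributions on $\re$ with $\mathcal K\widehat{\mathcal Q}=I$.
\end{lemma}

\begin{proof}
For $\operatorname{Im}\omega>0$ the matrix
\[
\omega^{-1}\sS^{-1}\cT=\kappa\omega^{-1}\bL-\omega\mathbf M+\diag\big(0,\rho_i\boldsymbol\mu_i\cot(\omega L_i\boldsymbol\mu_i^{-1})\big)
\]
has imaginary part at most $-(\operatorname{Im}\omega)\mathbf M$. Also $\|\sS^{-1}\|\le C|\omega|/\operatorname{Im}\omega$. Hence $|\cT y|\ge c|\operatorname{Im}\omega|^2|y|$, and by conjugation this holds in both half-planes. For $|\operatorname{Im}\omega|\le cW^{-\alpha-2}$ the bound (N) persists by perturbation. By the Cauchy--Binet formula, the maximal minors $f_l$ of $\mathcal K$ therefore satisfy $\sum|f_l|\ge cW^{-C}$ on $\mathbb C$.

We use H\"ormander's theorem \cite{Hor}: in the ring of entire functions bounded by $CW^Ce^{C|\operatorname{Im}\omega|}$ for some $C$, finitely many $f_l$ generate the unit ideal if $\sum|f_l|\ge cW^{-C}e^{-C|\operatorname{Im}\omega|}$. Together with Cramer's rule it gives a right inverse of $\mathcal K$ over this ring. Apply the Paley--Wiener--Schwartz theorem and take real parts.
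\end{proof}

\subsection{Simultaneous control of strings with different Doppler rates}
The pair (velocity, tension) of a string solves $u_x=A(\sigma)u_t$, where
\[
A=\mathcal J\cM,\qquad \mathcal J=\begin{pmatrix}0&I\\I&0\end{pmatrix},\qquad \cM=\begin{pmatrix}\rho I&0\\0&H(\sigma)\end{pmatrix}.
\]
Let $\sigma(x,t)$ be Lipschitz, with values in a fixed compact set of admissible tensions, and let $D(x,t)$ be a bounded matrix. Consider
\begin{equation}\label{w}
w_x=A(\sigma)(w_t-Dw)+F.
\end{equation}
A Lipschitz change of basis diagonalizes $A$, with nonzero speeds $\pm\mu_\nu$. The method of characteristics then gives well-posedness in $L^2$ of two problems. The \emph{mixed problem}, with $w^1$ prescribed at both ends, can be solved forward and backward in time. The \emph{sidewise problem}, with $w$ prescribed at one end, can be solved in $x$, with finite speed of propagation.

Suppose $|\nabla_{x,t}\sigma|+|D|\le C\eps$. Then $e=w\cdot\cM w$ satisfies
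\begin{equation}\label{energy}
\big|e_t-2(w^1\cdot w^2)_x\big|+\big|e_x-2(\rho w^1\cdot Hw^2)_t\big|\le C\eps|w|^2+C|F||w|.
\end{equation}
With $E=\int e\,dx$, the second expression gives
\[
\sup_x\int_0^te\le C\Big(E(0)+E(t)+\int_0^tE+\|F\|_{L^2}^2\Big).
\]
Insert this in the balance for $E$, using Young's inequality with weight $\eps$ and Gronwall's lemma. On time intervals of length $O(1/\eps)$, the mixed problem then satisfies
\begin{equation}\label{mixed}
\sup_t\|w(\cdot,t)\|_{L^2}+\sup_x\|w(x,\cdot)\|_{L^2}\le C\eps^{-1}\|\text{data}\|_{L^2}.
\end{equation}

Write $j\prec i$ if $\{i,j\}$ is a spring and $d_j=d_i-1$. Define positive numbers $c_i$ by $c_0=1$ and $m_ic_i=\kappa\sum_{j\prec i}c_j$. Let $\sigma_i^*$ be the tensions at $p^*$, and $\Gamma_i^*=\sum_\nu\gamma_{i\nu}\Pi_{i\nu}(\sigma_i^*)$.

\begin{lemma}\label{lem:doppler}
There are $K\in\mathbb N$ and $\theta,C>0$ with the following property. Let $0<\eps\le\theta$, and suppose that for $1\le i\le N$ and $0\le t\le K/\eps$
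\begin{equation}\label{small}
|\sigma_i-\sigma_i^*|\le\theta,\qquad |\nabla_{x,t}\sigma_i|+|D_i-\eps\Gamma_i^*|\le\theta\eps.
\end{equation}
Consider the $N$ systems \eqref{w} with $F_i=0$, $w_i^1(L_i,t)=0$ and $w_i^1(0,t)=c_i\eta(t)$. Every $L^2$ initial state can be steered to zero at time $K/\eps$ by one function $\eta$ with $\|\eta\|_{L^2}\le C\sum_i\|w_i(\cdot,0)\|_{L^2}$.
\end{lemma}

\begin{proof}
The adjoint system for $\Phi_i=(\varphi_i,\psi_i)$ is
\[
(\cM_i\Phi_i)_t=\mathcal J\Phi_{i,x}-D_i^T\cM_i\Phi_i,\qquad \varphi_i(0,t)=\varphi_i(L_i,t)=0.
\]
Let $E(t)$ be its total energy. By duality it suffices to prove
\begin{equation}\label{obs}
E(0)\le C\eps\int_0^{K/\eps}\Big|\sum_{i\ge1}c_i\psi_i(0,t)\Big|^2dt .
\end{equation}

Put $(\varphi_{i\nu},\psi_{i\nu})=\Pi_{i\nu}(\sigma_i)\Phi_i$. Let $e_{i\nu}=\rho_i|\varphi_{i\nu}|^2+|\psi_{i\nu}|^2/(\rho_i\mu_{i\nu}^2)$ and $E_{i\nu}=\int e_{i\nu}\,dx$. Projecting the equations and using \eqref{small}, we find
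\begin{align*}
\partial_te_{i\nu}-2\partial_x(\varphi_{i\nu}\cdot\psi_{i\nu})&=-2\eps\gamma_{i\nu}e_{i\nu}+O(\theta\eps)|\Phi_i|^2,\\
\partial_xe_{i\nu}-2\partial_t(\mu_{i\nu}^{-2}\varphi_{i\nu}\cdot\psi_{i\nu})&=O(\eps)|\Phi_i|^2 .
\end{align*}
The first identity gives $E(t)\le C_KE(0)$, and then
\[
E_{i\nu}(t)=e^{-2\gamma_{i\nu}\eps t}E_{i\nu}(0)+O_K(\theta)E(0).
\]
Let $I_l=[l/\eps,(l+1)/\eps]$ for integers $0\le l<K$. Multiplying the second identity by $L_i-x$ and integrating gives
\[
\eps L_i\int_{I_l}e_{i\nu}(0,t)\,dt=\eps\int_{I_l}E_{i\nu}\,dt+O_K(\eps)E(0).
\]

For each of the at most $2N$ distinct rates $\gamma$, set
\[
\Psi_\gamma=\sum_{\gamma_{i\nu}=\gamma}c_i\psi_{i\nu}(0,\cdot),\qquad
x_\gamma(l)=e^{-\gamma l}\Big(\sum_{\gamma_{i\nu}=\gamma}E_{i\nu}(0)\Big)^{1/2}.
\]
By (D), for small $\theta$, $|\Psi_\gamma|^2$ is pointwise comparable to $\sum_{\gamma_{i\nu}=\gamma}e_{i\nu}(0,\cdot)$. With $\|f\|_l^2=\eps\int_{I_l}|f|^2$, it follows that
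\[
c_*x_\gamma(l)-C_K\sqrt{\theta E(0)}\le\|\Psi_\gamma\|_l\le C_*x_\gamma(l)+C_K\sqrt{\theta E(0)},
\]
where $c_*$ and $C_*$ do not depend on $K$.

Put $\Lambda=4NC_*/c_*$. For $\gamma\ne\gamma'$, the ratio of two nonzero sequences $x_\gamma(l)$ and $x_{\gamma'}(l)$ lies in $[1/\Lambda,\Lambda]$ for at most $1+2\log\Lambda/|\gamma-\gamma'|$ integers $l$. Fix $K$ larger than the sum of these numbers over all pairs. For every nonzero solution there is then an $l<K$ at which the largest $x_\gamma(l)$ exceeds $\Lambda$ times each of the others. For this $l$,
\[
\Big\|\sum_\gamma\Psi_\gamma\Big\|_l\ge\frac{c_*}2\max_\gamma x_\gamma(l)-C_K\sqrt{\theta E(0)}\ge(c_K-C_K\sqrt\theta)\sqrt{E(0)}.
\]
Choosing $\theta$ small proves \eqref{obs}.
\end{proof}

\subsection{The slow trajectory}
Fix $K$ and $\theta$ from Lemma~\ref{lem:doppler}. For large $s$ choose a smooth path $p:\re\to\cE(a)$ with
\[
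p(\tau)=\begin{cases}
p^-,&\tau\le1,\\
p^*,&2\le\tau\le3\quad\text{(the pause)},\\
p^*+(\tau-4)\xi/s,&4\le\tau\le K+4\quad\text{(the sweep)},\\
p^+,&\tau\ge K+5.
\end{cases}
\]
Put $\tau=\eps t$ and $T=(K+6)/\eps$. For an integer $M\ge1$ we construct an approximate solution
\[
\bar\R^i(x,t)=\sum_{l=0}^M\eps^{2l}\R^i_l(x,\eps t),
\]
where $\R_0(\cdot,\tau)$ is the equilibrium $p(\tau)$. For $l\ge1$ impose $\R^0_l(0,\tau)=0$, and $\R^i_l(L_i,\tau)=0$ for $i\ge1$. The terms of order $\eps^{2l}$ in \eqref{E} prescribe
\[
P_i\partial_x^2\R^i_l\qquad\text{and}\qquad \kappa(\bL\R_l(0))_i-P_i\partial_x\R_l^i(0)
\]
in terms of the preceding coefficients. For $i\ge1$ this linear problem is uniquely solvable, by \eqref{static}. For $i=0$ it is then a Cauchy problem in $x$. The $\R_l$ are smooth, and for $l\ge1$ they vanish on intervals where $p$ is constant.

Thus $\bar\R$ satisfies the clamping conditions exactly. It satisfies the string and mass equations up to residuals that are $O(\eps^{2M+2})$ with all derivatives, and that vanish near $t=0$ and $t=T$. Write $\bar v_i=\bar\R^i_t$, $\bar\sigma_i=\G^i(\bar\R^i_x)$ and $\bar y_i=\bar\R^i(0,\cdot)$.

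\subsection{The linear problem}
The unknown $\bz$ consists of perturbations $u_i=(v_i,q_i)$ of $(\bar v_i,\bar\sigma_i)$, perturbations $y_i$ of $\bar y_i$, and constant vectors $\zeta_1,\dots,\zeta_N\in\re^3$. Let $t_*=5/(2\eps)$, and let $\vartheta$ be a translate of a fixed smooth function of integral one, supported in $[t_*,t_*+1]$. Given functions $\tilde q_i$, put
\[
A_i=A_i(\bar\sigma_i+\tilde q_i),\qquad B_iu_i=\big([H_i(\bar\sigma_i)]_t\,q_i,\ 0\big).
\]
We write $\cL_{\tilde q}\bz=\bff$ for the system
\begin{equation}\label{lin}
\begin{cases}
u_{i,x}-A_iu_{i,t}-B_iu_i=f_i,& i\ge0,\\
v_i(0,\cdot)-\dot y_i=g_i,&i\ge0,\\
m_i\ddot y_i+\kappa(\bL y)_i-q_i(0,\cdot)=h_i,&i\ge0,\\
v_i(L_i,\cdot)-\zeta_i\vartheta=g_i^L,&i\ge1.
\end{cases}
\end{equation}
No condition is imposed at the controlled end. The $\zeta_i$ are fictitious displacements of the anchors, needed because the first-order system does not record where the anchors are. They will vanish in the nonlinear problem.

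With Sobolev norms taken in $t\in(0,T)$, define spaces $X^m$ and $Y^m$ by
\begin{align*}
\|\bz\|_{X^m}&=\sum_i\Big(\sup_x\|u_i(x,\cdot)\|_{H^{k_i+m}}+\|y_i\|_{H^{\ell_i+m}}+|\zeta_i|\Big),\\
\|\bff\|_{Y^m}&=\sum_i\Big(\|f_i\|_{L^2_xH^{k_i+m}}+\|(g_i,g_i^L)\|_{H^{k_i+m}}+\|h_i\|_{H^{\ell_i-2+m}}\Big),
\end{align*}
where the $u_i$ are continuous. We omit $m$ when $m=0$. A subscript $0$ denotes the elements that keep their regularity when extended by zero to $t\in\re$. Finally, put
\[
[\tilde q]=\sum_i\Big(\sup_x\|\tilde q_i(x,\cdot)\|_{H^{k_i}}+\|\partial_x\tilde q_i\|_{L^\infty}\Big).
\]

\begin{theorem}\label{thm:linear}
Under the assumptions of this section there is $s_0$ such that, for every $s\ge s_0$, there is an integer $b\ge2$, independent of $M$, with the following property. Let $\eps$ be small, depending on $s$ and $M$, and let $[\tilde q]\le\eps^b$. Then for every $\bff\in Y_0$ there is $\bz\in X_0$ with
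\[
\cL_{\tilde q}\bz=\bff,\qquad \|\bz\|_X\le\eps^{-b}\|\bff\|_Y.
\]
\end{theorem}

\begin{proof}
Assume $[\tilde q]\le\eps^2$. The symbol $\lesssim$ denotes an inequality up to a factor $C\eps^{-b'}$, where $C$ and $b'$ do not depend on $\eps$, $\tilde q$ or $\bff$, and $b'$ does not depend on $M$. We drop the index $i$ where possible.

\medskip\noindent\textbf{Step 1 (the highest derivatives).}
Choose a smooth orthogonal matrix $O(\tau)$ whose first column is the direction of the string at the equilibrium $p(\tau)$. With the speeds of that equilibrium, put $\mathsf d=\diag(\mu_1,\mu_2,\mu_2)$ and $\Theta=\diag(O,\rho O\mathsf d)$. At the equilibrium,
\[
\Theta^{-1}A\Theta=\begin{pmatrix}0&\mathsf d^{-1}\\ \mathsf d^{-1}&0\end{pmatrix}.
\]
For the actual coefficient $A=A(\bar\sigma+\tilde q)$, let $\hat A=\Theta^{-1}A\Theta$, with $\Theta$ evaluated at $\eps t$. It follows that
\[
\Theta\hat A_t\Theta^{-1}=-\eps A\Gamma+O(\eps^2),\qquad \Gamma(\tau)=\sum_\nu(\partial_\tau\log\mu_\nu)\Pi_\nu .
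\]
Define
\[
D=-A^{-1}\big(B+k\Theta\hat A_t\Theta^{-1}\big)=k\eps\Gamma-A^{-1}B+O(\eps^2).
\]
With $\sigma=\bar\sigma+\tilde q$ we have $|\nabla_{x,t}\sigma|+|D|=O(\eps)$, so \eqref{mixed} applies. On the sweep $p'=\xi/s$, while $k_i/s=1+O(1/s)$. Hence, on the sweep and for $i\ge1$,
\[
|\sigma_i-\sigma_i^*|+\eps^{-1}\big(|\nabla_{x,t}\sigma_i|+|D_i-\eps\Gamma_i^*|\big)\le CK/s+C_{s,M}\,\eps,
\]
with $C$ independent of $s$. Choose $s_0$ so that $CK/s_0\le\theta/2$. Then \eqref{small} holds on the sweep for small $\eps$.

We now find $w_i$ and $\eta_i\in L^2(0,T)$ such that $w_i$ solves \eqref{w} with $F_i=\Theta_i\partial_t^{k_i}(\Theta_i^{-1}f_i)$, vanishes at $t=0$ and $t=T$, and
\begin{equation}\label{top}
\begin{gathered}
w_0^1(0)=\partial_t^{k_0}g_0,\qquad m_0\eta_0=w_0^2(0)+\partial_t^{k_0}h_0,\\
m_i\eta_i=\kappa\sum_{j\prec i}\eta_j+\partial_t^{\ell_i-2}h_i\quad(i\ge1),\\
w_i^1(0)=\eta_i+\partial_t^{k_i}g_i,\qquad w_i^1(L_i)=\partial_t^{k_i}g_i^L\quad(i\ge1).
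\end{gathered}
\end{equation}

On string $0$, solve the mixed problem with $w_0^1(L_0)=0$ forward from zero at $t=0$ and backward from zero at $t=T$. Join the two solutions by a cutoff near $T/2$. Remove the resulting error by a sidewise solution with zero data at $x=0$, which is supported within a bounded distance of $T/2$. Now \eqref{top} determines all the $\eta_i$.

For $i\ge1$, solve the mixed problems forward on $[0,4/\eps]$ and backward on $[4/\eps,T]$. This leaves a jump at $t=4/\eps$. Cancel it by adding, on the sweep, the solution given by Lemma~\ref{lem:doppler}, with control $\eta$. Add $c_i\eta$ to each $\eta_i$, and add to $w_0$ the sidewise solution with data $(0,m_0\eta)$ at $x=0$. All the requirements now hold, and
\[
\sup_x\|w_i(x,\cdot)\|_{L^2}+\|\eta_i\|_{L^2}\lesssim\|\bff\|_Y .
\]

\medskip\noindent\textbf{Step 2 (a parametrix).}
Let $\chi$ be a smooth step from $0$ to $1$ on $[1,2]$. For $g$ supported in $[0,T]$, let $\mathcal I^kg$ be its $k$-fold primitive vanishing for $t<0$. For $t>T$ this primitive equals a polynomial $\pi_g$. Set $J_kg=\mathcal I^kg-\chi\pi_g$. Then $J_kg$ is supported in $[0,T]$, and $J_k$ maps $L^2$ to $H^k$ and $H^{-1}$ to $H^{k-1}$ with norms $\lesssim1$. Moreover $\partial_t^kJ_kg=g+\mathcal Rg$, where $\|\mathcal Rg\|_{H^2}\lesssim\|g\|_{H^{-1}(\re)}$.

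Extend $\hat w=\Theta^{-1}w$ by zero in time, and define $\bz$ by
\[
\hat u=J_k\hat w,\qquad u=\Theta\hat u,\qquad y_i=J_{\ell_i}\eta_i,\qquad\zeta=0.
\]
Then $\bz\in X_0$ and $\|\bz\|_X\lesssim\|\bff\|_Y$. We claim that
\begin{equation}\label{param}
\cL_{\tilde q}\bz=\bff+\bff'+\bff'',\qquad
\|\bff'\|_{Y^1_0}\lesssim\|\bff\|_Y,\quad \|\bff''\|_{Y_0}\lesssim[\tilde q]\,\|\bff\|_Y.
\end{equation}

The differences $\partial_t^ku-w$ and $\partial_t^{\ell_i}y_i-\eta_i$ belong to $H^1(\re)$, uniformly in $x$. Differentiate the second and fourth lines of \eqref{lin} $k_i$ times, and the third line $\ell_i-2$ times. Modulo $H^1(\re)$ the result is exactly \eqref{top}. So the errors in these three lines belong to $\bff'$.

For the first line put $\hat B=\Theta^{-1}(A\Theta_t+B\Theta)$, $\hat{\mathcal P}=\partial_x-\hat A\partial_t-\hat B$ and $\varrho=\hat{\mathcal P}\hat u-\Theta^{-1}f$. By the definition of $D$,
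\[
(\hat{\mathcal P}-k\hat A_t)\hat w=\partial_t^k(\Theta^{-1}f).
\]
In particular $\hat w_x\in L^2_xH^{-1}$, and so $\|\varrho\|_{L^2}\lesssim\|\bff\|_Y$. Leibniz's rule gives
\[
\partial_t^k\varrho=(\hat{\mathcal P}-k\hat A_t)\mathcal R\hat w
-\sum_{l=2}^k\binom kl\partial_t^l\hat A\,\partial_t^{k+1-l}\hat u
-\sum_{l=1}^k\binom kl\partial_t^l\hat B\,\partial_t^{k-l}\hat u .
\]
Only derivatives of $\hat u$ of order at most $k-1$ occur. They lie in $H^1(\re)\subset L^\infty$, uniformly in $x$. Split $\hat A$ and $\hat B$ into their smooth values for $\tilde q=0$ and remainders of size $O([\tilde q])$ in $L^\infty_xH^k$. This gives $\partial_t^k\varrho=\varrho_1+\varrho_2$, with both terms supported in $[0,T]$ and
\[
\|\varrho_1\|_{L^2_xH^1(\re)}\lesssim\|\bff\|_Y,\qquad \|\varrho_2\|_{L^2}\lesssim[\tilde q]\,\|\bff\|_Y.
\]
Assign $\Theta J_k\varrho_2$ to $\bff''$ and $\Theta(\varrho-J_k\varrho_2)$ to $\bff'$. This proves \eqref{param}.

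\medskip\noindent\textbf{Step 3 (smooth sources).}
We show that for some $m$, independent of $\eps$ and $M$, every $\bff\in Y_0^m$ can be written as
\begin{equation}\label{smooth}
\bff=\cL_0\bz,\qquad \bz\in X_0^1,\qquad\|\bz\|_{X^1}\lesssim\|\bff\|_{Y^m}.
\end{equation}
Subtracting from $v_i$ a function affine in $x$, we may assume $g=g^L=0$. Impose $v_0(L_0)=0$ and $\zeta=0$. The resulting linear mixed problem has the energy
\[
\mathsf E=\sum_i\int_0^{L_i}\big(\rho_i|v_i|^2+q_i\cdot H_i(\bar\sigma_i)q_i\big)dx+\dot y\cdot\mathbf M\dot y+\kappa\,y\cdot\bL y,
\]
and $|\dot{\mathsf E}|\le C\eps\mathsf E+C(\|f(\cdot,t)\|_{L^2}+|h|)\sqrt{\mathsf E}$. Each time derivative of the solution obeys the same inequality, with lower derivatives as additional sources. Induction and Gronwall's lemma bound any fixed number of time derivatives polynomially in $1/\eps$. The equation for $u_x$ converts these into bounds uniform in $x$, and $y$ is bounded by integration. Solve forward from zero at $t=0$ and backward from zero at $t=T$, and join the solutions by a cutoff on $[t_*,t_*+1]$.

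It remains to treat a source supported in this unit interval. On the pause, the coefficients are the constant ones of $p^*$. For $i\ge1$ solve sidewise from $x=L_i$, with $v_i=g_i^L+\zeta_i\vartheta$ and $q_i=0$ there. Since $\partial_x\int v_i\,dt=\int f_i^1\,dt$, we can choose $\zeta_i$ so that $\int(v_i(0)-g_i)\,dt=0$. Let $y_i$ be the compactly supported primitive of $v_i(0)-g_i$, and let $y_0=0$.

For $i\ge1$, only a defect $h^\sharp$ in the mass equations is left. Put $z=\mathcal Q*h^\sharp$, with $\mathcal Q$ from Lemma~\ref{lem:bezout}. Let $r_i$ have time Fourier transform
\[
\omega^{-1}\boldsymbol\mu_i\sin\big(\omega(L_i-x)\boldsymbol\mu_i^{-1}\big)\widehat{z_i}(\omega).
\]
Add $(r_{i,t},P_ir_{i,x})$ to $u_i$, add $r_i(0,\cdot)$ to $y_i$, and set $y_0=z_0$. This changes the left sides of the mass equations by $\mathcal K\widehat z=\widehat{h^\sharp}$, and so removes the defect. Finally, the second and third lines of \eqref{lin} for $i=0$ determine $u_0(0,\cdot)$, and we solve string $0$ sidewise.

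Each of these operations loses a fixed number of derivatives and enlarges the time support by a fixed amount. For small $\eps$ the supports stay inside the pause. This proves \eqref{smooth}.

\medskip\noindent\textbf{Step 4 (iteration).}
Let $\phi^\pm_\Lambda$ be mollifiers supported in $\pm[0,1/\Lambda]$. The operator
\[
\mathcal S_\Lambda g=\phi_\Lambda^+*((1-\chi)g)+\phi_\Lambda^-*(\chi g)
\]
preserves support in $[0,T]$, and
\[
\|\bff'-\mathcal S_\Lambda\bff'\|_Y\le C\Lambda^{-1}\|\bff'\|_{Y^1},\qquad
\|\mathcal S_\Lambda\bff'\|_{Y^m}\le C\Lambda^m\|\bff'\|_Y .
\]
Take $\bz,\bff',\bff''$ from \eqref{param}. Choose $\Lambda$ to be a power of $1/\eps$ that makes the first bound at most $\|\bff\|_Y/4$. By \eqref{smooth}, $\mathcal S_\Lambda\bff'=\cL_0\bz'$ with $\|\bz'\|_{X^1}\lesssim\|\bff\|_Y$. Also $\|(\cL_{\tilde q}-\cL_0)\bz'\|_Y\le C[\tilde q]\|\bz'\|_{X^1}$. Therefore
\[
\|\cL_{\tilde q}(\bz-\bz')-\bff\|_{Y_0}\le\big(\tfrac14+C\eps^{-b'}[\tilde q]\big)\|\bff\|_Y,\qquad
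\|\bz-\bz'\|_X\le C\eps^{-b'}\|\bff\|_Y .
\]
Take an integer $b\ge\max(2,b'+1)$. For $[\tilde q]\le\eps^b$ and small $\eps$, the error is at most $\|\bff\|_Y/2$. Iterating and summing the geometric series proves the theorem.
\end{proof}

\section{Controllability properties of \eqref{E}}\label{sec:control}

\begin{theorem}[Global-local exact controllability from one end]\label{thm:main}
Let the spring graph be connected. Let $p^-,p^+$ lie in a connected component of $\cE(a)$ that contains an equilibrium satisfying \textup{(D)} and \textup{(N)}. There is $s_0$ such that, for every integer $s\ge s_0$ and every sufficiently large $T$, there is $\delta>0$ with the following property.

Take any two compatible states within distance $\delta$ in $\mathbf H_s$ of the rest states $p^-$ and $p^+$, respectively. Then there is a control $\mathbf U\in H^s(0,T;\re^3)$ for which \eqref{E} has a stretched solution $\R^i\in H^{k_i+1}((0,L_i)\times(0,T))$ joining the first state at $t=0$ to the second at $t=T$.
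\end{theorem}

When this conclusion holds with $p^-=p^+$, we call the network \emph{locally exactly controllable} at that equilibrium. For a disconnected spring graph with one controlled end in each component, $d_i$ is measured from the controlled string of the component of $i$.

\begin{theorem}[Least number of controls]\label{thm:rank}
Let the strings be stiffening. Let the spring graph, the lengths, the densities, the masses and $\kappa$ be arbitrary.
\begin{enumerate}
\item[(i)] Control any one end in each component of the spring graph, hence $n-\rank\bL$ ends, and clamp the others. For almost every position of the anchors, the conclusion of Theorem~\ref{thm:main} holds for any two stretched equilibria joined by a path of stretched equilibria. In particular, the network is locally exactly controllable at every stretched equilibrium.
\item[(ii)] With fewer than $n-\rank\bL$ controlled ends, some string cannot be set in motion from any stretched equilibrium.
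\end{enumerate}
\end{theorem}

\subsection{Proof of the global-local exact controllability result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $s_0$ and $b$ from Theorem~\ref{thm:linear}, and set
\[
\eps=(K+6)/T,\qquad M=b+2,\qquad r=\eps^{b+2},\qquad\delta=r^2 .
\]
Insert the velocity $\bar v+v$, the tension $\bar\sigma+q$ and the mass positions $\bar y+y$ into the first-order form of \eqref{E}. The result is
\begin{equation}\label{nl}
\cL_q\bz=\bff(q)
\end{equation}
with $\zeta=0$. Here $\bff(q)$ consists of minus the residuals of $\bar\R$, together with
\[
f_i^1=\big(H_i(\bar\sigma_i+q_i)-H_i(\bar\sigma_i)-DH_i(\bar\sigma_i)[q_i]\big)\bar\sigma_{i,t}.
\]
We used the symmetry of the second derivative $DH_i$ of $(\G^i)^{-1}$. These terms vanish near $t=0$ and $t=T$. By the Moser estimates, $[q]\le r$ implies
\[
\|\bff(q)\|_{Y_0}\le C(\eps^{2M}+r^2)\le Cr^2.
\]

\medskip\noindent\textbf{Step 1 (initial and final data).}
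On each string, the initial state determines formal time derivatives $u_{(l)}=(v_{(l)},q_{(l)})\in H^{k-l}(0,L)$ for $l\le k$, of norm $O(\delta)$. The final state does the same at $t=T$. Let $\mathcal C$ be the set of $\tilde q$ with $[\tilde q]\le r$ whose time derivatives of order less than $k_i$ take these values at $t=0$ and $t=T$. This set is convex, and compact for uniform convergence. It is nonempty: extend $q_{(k-1)}$ to $H^1(\re)$, cut off
\[
\sum_{l\le k-2}\frac{t^l}{l!}q_{(l)}(x)+\mathcal I^{k-1}\big[q_{(k-1)}(x+\cdot)\big](t)
\]
by $1-\chi$, and do likewise at $T$.

Fix $\tilde q\in\mathcal C$. On $0\le t\le2$ we have $B=0$. Solve $w_x=Aw_t$ there, with $w(\cdot,0)=u_{(k)}$ and $w^1=0$ at both ends. Put
\[
u^\flat=\sum_{l<k}\frac{t^l}{l!}u_{(l)}+\mathcal I^kw,\qquad y_i^\flat=Y_i-\bar y_i,
\]
where the $Y_i$ are the polynomials in the compatibility conditions. The error $\varrho=u^\flat_x-Au^\flat_t$ satisfies
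\[
\partial_t^{k-1}\varrho=\partial_xu_{(k-1)}-A(\cdot,0)u_{(k)}-\int_0^tA_tw-\sum_{l=1}^{k-1}\binom{k-1}l\partial_t^lA\,\partial_t^{k-l}u^\flat .
\]
The right side is $O(\delta)$ in $L^2_xH^1$. By the definition of the formal derivatives, $\partial_t^l\varrho(\cdot,0)=0$ for $l<k$. Compatibility gives the corresponding vanishing in the other lines of \eqref{lin}. Multiply by $1-\chi$ and add the analogous function at $T$. We obtain $\bz^\flat$, with $\zeta=0$ and the prescribed time derivatives at both ends, such that
\[
\|\bz^\flat\|_X+\|\cL_{\tilde q}\bz^\flat\|_{Y_0}\le C\delta .
\]

\medskip\noindent\textbf{Step 2 (fixed point).}
Apply Theorem~\ref{thm:linear} to $\bff(\tilde q)-\cL_{\tilde q}\bz^\flat$ and add $\bz^\flat$. This gives a solution of $\cL_{\tilde q}\bz=\bff(\tilde q)$ with the prescribed data and
\[
\|\bz\|_X\le C\eps^{-b}r^2=C\eps^2r.
\]
Since $q_x=\rho v_t+O(\eps^{2M})$, its component $q$ lies in $\mathcal C$ for small $\eps$.

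Consider all solutions of $\cL_{\tilde q}\bz=\bff(\tilde q)$ with $\|\bz\|_X\le r$, with $q\in\mathcal C$, and with the prescribed values of $(u,y)$ at $t=0$ and $t=T$. Let $\mathcal F(\tilde q)$ be the set of their components $q$. It is nonempty and convex.

The graph of $\mathcal F$ is closed. Indeed, by the equations the functions $u$ are uniformly Lipschitz. By interpolation, a subsequence converges uniformly together with $u_t$, $y$, $\dot y$, $\ddot y$ and $\zeta$. The equations and the bounds pass to the limit.

The Kakutani--Fan--Glicksberg theorem \cite{Gli} states that a map from a nonempty compact convex subset of a locally convex space to its nonempty convex subsets has a fixed point if its graph is closed. Hence \eqref{nl} has a solution with the prescribed data, possibly with $\zeta\ne0$.

\medskip\noindent\textbf{Step 3 (the anchors do not move).}
Define
\[
\R^i(x,t)=\bar y_i(t)+y_i(t)+\int_0^x(\G^i)^{-1}(\bar\sigma_i+q_i)(x',t)\,dx' .
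\]
The first two lines of \eqref{lin} give $\R^i_t=\bar v_i+v_i$. So $\R$ is stretched, solves the string and mass equations, and takes the given initial and final states. For $i\ge1$ we have $\R^i_t(L_i,t)=\zeta_i\vartheta(t)$, and therefore
\[
\zeta_i=\R^i(L_i,T)-\R^i(L_i,0)=a_i-a_i=0.
\]
Thus $\R$ solves \eqref{E} with $\mathbf U=\R^0(L_0,\cdot)\in H^s(0,T)$. Finally, the equation $u_x=A(\sigma)u_t$ for the full velocity and tension converts time derivatives into space derivatives. This gives $\R^i\in H^{k_i+1}((0,L_i)\times(0,T))$.
\end{proof}

\begin{remark}
If $p^-=p^+=p^*$, the whole path can be kept within distance $C/s$ of $p^*$. For large $T$ the motion then stays within $C/s$ of the equilibrium in $C^2$. So an arbitrarily small excursion suffices if the data are smooth enough.
\end{remark}

\subsection{The damaged model: proof of the count of controls}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
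The spring graph has $n-\rank\bL$ components, and the system splits accordingly. If a stretched equilibrium exists, no component is a single vertex, since the tension of that string would vanish.

For (i), consider one component. By Theorem~\ref{thm:generic}, for almost every $a$, each connected component of the open set $\cE(a)$ contains a point satisfying (D) and (N). Apply Theorem~\ref{thm:main}, with $s$ and $T$ large enough for all components of the graph.

For (ii), some component has only clamped ends, so its total energy is conserved. Extend each $V_i$ by zero on $[0,1]$. The potential energy is then convex, so the equilibrium minimizes it. A motion starting there at rest therefore has zero kinetic energy for all time.
\end{proof}

\subsection{Failure of the linear test}

\begin{proposition}
Let the spring graph be connected, and let $n\ge3$, $s\ge4$ and $T>0$. The linearization of \eqref{E} at any stretched equilibrium is not exactly controllable in $\mathbf H_s$ by solutions of class $X$.
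\end{proposition}

\begin{proof}
Consider targets with zero displacement, and with a velocity $\phi\in H^{k_1}$ supported in the middle third of string $1$. Suppose that all of them are reached from rest. By the open mapping theorem, this can be done with $\|\bz\|_X\le C\|\phi\|_{H^{k_1}}$.

Let $\phi$ range over a bounded set. The initial and final states vanish near the joint, so $y_i\in H_0^{\ell_i}(0,T)$ and $q_i(0,\cdot)\in H_0^{k_i}(0,T)$. Put $\eta_i=\partial_t^{\ell_i}y_i$. The mass equations show that $\eta_i-c_i\eta_0$ is bounded in $H_0^1(0,T)$. Hence $\widehat{\eta_i}=c_i\widehat{\eta_0}+O(1/\omega)$. Also $\widehat{\eta_0}$ is uniformly Lipschitz on $\re$.

Let $e$ be a unit vector orthogonal to $\sigma_1$ and $\sigma_2$. For $i=1,2$ and $\omega\in(\pi\mu_{i2}/L_i)\mathbb N$, test the wave equation against $\sin(\omega x/\mu_{i2})\exp(\mathrm i\omega t)\,e$. This gives
\[
\mu_{i2}|\widehat{\eta_i}(\omega)\cdot e|=\omega^{k_i}\Big|\int_0^{L_i}v_i(x,T)\cdot e\,\sin(\omega x/\mu_{i2})\,dx\Big|.
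\]
By Dirichlet's approximation theorem there are such frequencies $\omega_1,\omega_2\to\infty$, for $i=1$ and $i=2$ respectively, with $\omega_1-\omega_2\to0$. Take $\phi=\omega_1^{-k_1}\phi_0(x)\sin(\omega_1x/\mu_{12})e$, where $\phi_0\ge0$ is a fixed nonzero bump function. Then $|\widehat{\eta_1}(\omega_1)\cdot e|\ge c$, while $\widehat{\eta_2}(\omega_2)\cdot e=0$. This contradicts the Lipschitz bound.
\end{proof}

\begin{example}[A symmetric tripod]
Take three identical stiffening strings with equal masses, joined by a triangle of springs, and control one end. Consider a stretched equilibrium with $p$ equidistant from the two anchors. In the linearization, the difference of the out-of-plane displacements of the two clamped strings solves a closed system that does not involve the control. So even approximate controllability fails for the linearization.

The conclusion of Theorem~\ref{thm:rank} is invariant under rigid motions of the anchors. Hence, for almost every distance $|a_1-a_2|$, the nonlinear tripod is locally exactly controllable at all its stretched equilibria, including the symmetric ones. This remains true after any one of the three springs is removed.
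\end{example}

\section{Conclusion and Future Directions}

For stiffening strings with generic anchors and no gravity, the spring graph enters the controllability result in two ways. The nullity of its Laplacian is the least number of controls, and its distances give the orders of the state space. Damage that leaves the joint connected changes these orders but does not call for another control.

\subsection{Modeling extensions}
With gravity the equilibria are curved, and longitudinal and transverse waves interact along each string. Lemma~\ref{lem:doppler} does not cover this case. Networks with several joints remain to be treated, as do Hookean stars with more than three clamped strings, for which (D) fails (compare Remark~\ref{rem:hooke}).

\subsection{Regularity and time}
The order $s_0$ depends on the gaps between the Doppler rates, and we have optimized neither $s_0$ nor $T$. We do not know whether one control suffices at the $C^2$ level of regularity used in \cite{LRW}.

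\begin{thebibliography}{99}
\bibitem{ACO} F. Alabau-Boussouira, J.-M. Coron and G. Olive, Internal controllability of first order quasilinear hyperbolic systems with a reduced number of controls, \emph{SIAM J. Control Optim.} 55 (2017); arXiv:2609.12490.
\bibitem{AS} K. Ammari and M. Sini, Boundary control of longitudinal vibrations in composite beams with localized shear connectors, arXiv:2611.40778.
\bibitem{AE} S. Avdonin and J. Edward, Exact controllability for string with attached masses, \emph{SIAM J. Control Optim.} 56 (2018), 945--980.
\bibitem{Cor} J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc., 2007.
\bibitem{CGW} J.-M. Coron, O. Glass and Z. Wang, Exact boundary controllability for 1-D quasilinear hyperbolic systems with a vanishing characteristic speed, arXiv:0902.2568.
\bibitem{CT} J.-M. Coron and E. Tr\'elat, Global steady-state stabilization and controllability of 1D semilinear wave equations, \emph{Commun. Contemp. Math.} 8 (2006).
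\bibitem{DR} M. Dafermos and I. Rodnianski, Lectures on black holes and linear waves, arXiv:0811.0354.
\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-structures}, Springer, 2006.
\bibitem{Gli} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} 3 (1952), 170--174.
\bibitem{GL} Q. Gu and T. Li, Exact boundary controllability for quasilinear wave equations in a planar tree-like network of strings, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 2373--2384.
\bibitem{HZ} S. Hansen and E. Zuazua, Exact controllability and stabilization of a vibrating string with an interior point mass, \emph{SIAM J. Control Optim.} 33 (1995).
\bibitem{Hor} L. H\"ormander, Generators for some rings of analytic functions, \emph{Bull. Amer. Math. Soc.} 73 (1967), 943--949.
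\bibitem{JL} V. Jak\v si\'c and Y. Last, Spectral structure of Anderson type Hamiltonians, \emph{Invent. Math.} 141 (2000).
\bibitem{LMRW} G. Leugering, S. Micu, I. Roven\c ta and Y. Wang, Controllability properties of a hyperbolic system with dynamic boundary conditions, \emph{J. Evol. Equ.} 22 (2022).
\bibitem{LRW} G. Leugering, C. Rodriguez and Y. Wang, Asymmetric exact controllability for networks of spatial elastic strings, springs and masses, arXiv:2512.20462.
\bibitem{LS} G. Leugering and E. J. P. G. Schmidt, On exact controllability of networks of nonlinear elastic strings in 3-dimensional space, \emph{Chin. Ann. Math. Ser. B} 33 (2012).
\bibitem{LZ} G. Leugering and E. Zuazua, On exact controllability of generic trees, \emph{ESAIM Proc.} 8 (2000), 95--105.
\bibitem{LW} T. Li and Y. Wang, Exact boundary controllability on a planar tree-like network of vibrating strings with dynamical boundary conditions, \emph{J. Math. Study} 51 (2018), 227--252.
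\bibitem{MN} M. Morancey and V. Nersesyan, Simultaneous global exact controllability of an arbitrary number of 1D bilinear Schr\"odinger equations, arXiv:1306.5851.
\end{thebibliography}

\end{document}
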